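# On the deficiency of the empirical distribution function relative to Bernstein estimators without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bernstein smoothing is known to reduce the mean integrated squared error of the empirical distribution function when the true distribution function $F$ has two continuous derivatives. We remove this assumption. For every distribution on $(0,1)$ that is neither degenerate nor uniform, we find the asymptotic variance reduction and the exact order of the integrated squared bias. The known sufficient conditions for global efficiency and deficiency are thereby replaced by necessary and sufficient ones. Some Bernstein estimator improves on the empirical distribution function at every sample size if and only if $F$ is continuous. In that case, one modulus of smoothness bounds the largest deficiency over nonrandom orders from above and below. This deficiency is of order $n^{2/3}$ exactly when $F$ has a locally absolutely continuous density $f$ with $x(1-x)f'(x)$ square integrable, and it is $o(n^{2/3})$ otherwise. For a density of bounded variation with an interior jump, it is asymptotic to an explicit multiple of $n^{1/2}$.

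**Keywords** Bernstein polynomials · Distribution function estimation · Mean integrated squared error · Deficiency · Modulus of smoothness · Strong converse inequality

## 1 Introduction

Consider independent observations $X_1,X_2,\ldots$ from a distribution function $F$ with $\mathbb P(0<X_1<1)=1$, and write $F_n$ for the empirical distribution function of the first $n$ of them. We do not assume that $F$ has a density. Put

$$B_mg(x)=\sum_{k=0}^m g(k/m)P_{k,m}(x),\qquad P_{k,m}(x)=\binom mk x^k(1-x)^{m-k}.$$

The Bernstein estimator of Babu et al. (2002) is $\hat F_{m,n}=B_mF_n$. We measure its accuracy by the mean integrated squared error (MISE) over $[0,1]$. The order $m$ is always nonrandom.

When $F$ has two continuous derivatives on $[0,1]$, Leblanc (2012) obtained an expansion of the form

$$\mathrm{MISE}[\hat F_{m,n}]=n^{-1}C_1-n^{-1}m^{-1/2}[C_2+o(1)]+m^{-2}[C_3+o(1)].\tag{1}$$

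He deduced that, for suitable $m$, the estimator $F_n$ needs of the order of $n^{2/3}$ more observations to match $\hat F_{m,n}$. This number is the deficiency of Hodges and Lehmann (1970), which Reiss (1981) and Falk (1983) had studied for kernel estimators. Ouimet (2021) corrected a factor $\sqrt2$ in $C_2$ and extended (1) to the simplex. Hanebeck and Klar (2021) and Lyu et al. (2026) gave analogues for Poisson weights, and Dutta (2016) and Gharbi et al. (2025) considered data-driven orders.

To our knowledge, the existing deficiency results for Bernstein estimators all require two derivatives. This excludes densities with jumps or poles, and even the Beta$(3/2,3/2)$ density. For kernel estimators, exact Fourier formulas cover such cases; see Chacón et al. (2014). The operator $B_m$ is not a convolution, however, and it is unbounded in $L^2$ because it samples its argument on a grid.

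The same difficulty is familiar in approximation theory. The uniform error of $B_m$ is equivalent to a modulus of smoothness (Totik 1994; Knoop and Zhou 1994). In $L^p$, Ivanov (1984, 1986) and Kolomoitsev (2026) gave direct estimates and characterized bounds of the form $O(m^{-\alpha})$. Kolomoitsev also obtained two-sided estimates at a single order for norms that include the error on the grid. He showed that no modulus of smoothness gives such estimates for the integral error alone on $C[0,1]$. Yet this is the kind of estimate we need, since one exceptionally good order would determine the largest deficiency.

We show that monotonicity removes the obstruction. Combined with a variance expansion valid for every $F$, this gives a version of Leblanc's global deficiency theorem with no smoothness assumption, together with its converse.

Section 2 treats the bias, and Sect. 3 the MISE. The main results, on deficiency, are in Sect. 4. Section 5 works out some nonsmooth examples, and Sect. 6 makes a comparison with kernel estimators. Proofs are collected in the Appendix.

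## 2 Basic results on the bias

Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and let $\varphi(x)=[x(1-x)]^{1/2}$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants, which may depend on $F$. The integrated squared bias of $\hat F_{m,n}$ is $\beta_m^2$, where

$$\beta_m=\|B_mF-F\|.$$

The second-order modulus of Ditzian and Totik (1987) is

$$\omega(t)=\sup_{0<h\le t}\big\|F(\cdot+h\varphi)-2F+F(\cdot-h\varphi)\big\|,$$

where the difference is set to zero when an argument leaves $[0,1]$. We use the nondecreasing function

$$\Omega(t)=\omega(t)+t\big[F(t^2)+1-F(1-t^2)\big]+t^2,\qquad 0<t\le1.$$

Its middle term records the mass near the endpoints, where $B_mF$ must take the values 0 and 1.

**Theorem 1** *There is an absolute constant $C$ such that, for every distribution function $F$ on $(0,1)$ and every $m\ge1$,*

$$C^{-1}\Omega(m^{-1/2})\le\beta_m+m^{-1}\le C\,\Omega(m^{-1/2}).$$

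Let $\mathcal W$ consist of the functions $g\in C[0,1]$ that have a locally absolutely continuous derivative on $(0,1)$ with $\|\varphi^2g''\|<\infty$. Define

$$C_3=\tfrac14\|\varphi^2F''\|^2\ \text{ if }F\in\mathcal W,\qquad C_3=\infty\ \text{ otherwise}.$$

**Corollary 1** *For every $F$ on $(0,1)$, we have $m^2\beta_m^2\to C_3$. If $F$ is not uniform, then $C_3>0$, every $\beta_m$ is positive, and $\beta_m\asymp\Omega(m^{-1/2})$ for $m\ge1$.*

The functions with error $O(m^{-1})$ were characterized by Ivanov (1986). For our purposes it matters that a distribution function outside $\mathcal W$ cannot attain this rate even along a subsequence.

## 3 MISE without smoothness assumptions

Put

$$C_1=\int_0^1F(1-F)\,\mathrm dx,\qquad C_2=\pi^{-1/2}\,\mathbb E\big[\varphi(X_1)\mathbb I(X_1\ne X_2)\big].$$

Both constants are positive unless $F$ is a point mass. If $F$ has a density, $C_2$ is the constant in (1), as corrected by Ouimet (2021, Remark 2).

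**Theorem 2** *For every $F$ on $(0,1)$ and all $m,n\ge1$,*

$$\mathrm{MISE}[\hat F_{m,n}]=n^{-1}C_1-n^{-1}m^{-1/2}v_m+\beta_m^2,\tag{2}$$

*where $v_m$ does not depend on $n$, $|v_m|\le2$ and $v_m\to C_2$. Moreover,*

$$m^{1/2}\beta_m^2\longrightarrow(\sqrt2-1)\pi^{-1/2}\,\mathbb E\big[\varphi(X_1)\mathbb I(X_1=X_2)\big].\tag{3}$$

The variance reduction thus needs no smoothness at all. By Corollary 1, expansion (1) holds with a finite third constant if and only if $F\in\mathcal W$.

## 4 Deficiency without smoothness assumptions

From now on we assume that

$$F\text{ is a distribution function on }(0,1)\text{ that is neither a point mass nor uniform.}\tag{4}$$

Since $\mathrm{MISE}[F_k]=C_1/k$, the smallest sample size at which $F_k$ is as accurate as $\hat F_{m,n}$ is $n+\lceil d_{m,n}\rceil$, where

$$d_{m,n}=\frac{C_1}{\mathrm{MISE}[\hat F_{m,n}]}-n.$$

We work with this unrounded deficiency. The cases excluded by (4) are immediate. For a point mass, $F_n=F$. For the uniform distribution, $\beta_m=0$, and (2) gives $d_{m,n}\sim nm^{-1/2}C_2/C_1$ whenever $m\to\infty$.

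**Theorem 3** *Assume (4), and let $m,n\to\infty$. Then*

(i) *$d_{m,n}=o(n)$ if and only if $n\,\Omega^2(m^{-1/2})\to0$;*

(ii) *$d_{m,n}\sim nm^{-1/2}C_2/C_1$ if and only if $nm^{1/2}\Omega^2(m^{-1/2})\to0$;*

(iii) *if $mn^{-2/3}\to c\in(0,\infty)$, then*

$$n^{-2/3}d_{m,n}\longrightarrow(c^{-1/2}C_2-c^{-2}C_3)/C_1,$$

*and this limit is finite if and only if $F\in\mathcal W$.*

For $F\in\mathcal W$, the conditions in (i) and (ii) reduce to $mn^{-1/2}\to\infty$ and $mn^{-2/3}\to\infty$. We thus recover the global part of Theorem 4 of Leblanc (2012), and find that these two conditions are necessary. His further condition $m=o(n^2)$ serves only to make the rounding negligible.

We next ask how much can be gained by the best order. Define

$$D_n=\sup_{m\ge1}d_{m,n},\qquad \tau(y)=\sup\{t\in(0,1]:\ y\,\Omega^2(t)\le t\},\quad y>0.$$

For continuous $F$, the last set is nonempty by (3) and Theorem 1. The function $\tau$ is nonincreasing, and $\tau(y)\le y^{-1/3}$.

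**Theorem 4** *Assume (4).*

(i) *If $F$ is continuous, then for each $n\ge1$ we have $d_{m,n}>0$ for all large $m$. If $F$ has an atom, then for all large $n$ we have $d_{m,n}<0$ for every $m$.*

(ii) *If $F$ is continuous, there is $c=c(F)>0$ such that, for all large $n$,*

$$c\,n\,\tau(n/c)\le D_n\le c^{-1}n\,\tau(cn).$$

(iii) *If $F$ is continuous and $1/2<s\le2$, then*

$$D_n\asymp n^{(2s-2)/(2s-1)}\ \text{ as }n\to\infty\quad\Longleftrightarrow\quad\Omega(t)\asymp t^s\ \text{ as }t\to0.$$

(iv) *In all cases,*

$$n^{-2/3}D_n\longrightarrow\frac{3}{4C_1}\left[\frac{C_2^4}{4C_3}\right]^{1/3},$$

*and this limit is positive if and only if $F\in\mathcal W$.*

Part (iv) identifies the exact domain of the $n^{2/3}$ law, and parts (i)–(iii) describe what happens outside it. The local comparison also survives under a much weaker assumption.

**Proposition 1** *Suppose that $F$ has a finite derivative $f(x)>0$ at a point $x\in(0,1)$. Put $\sigma^2(x)=F(x)[1-F(x)]$ and $V(x)=\pi^{-1/2}f(x)\varphi(x)$. If $m\sim(n/c)^2$ with $c>0$, the local deficiency satisfies*

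$$\frac{\sigma^2(x)}{\mathbb E[\hat F_{m,n}(x)-F(x)]^2}-n\longrightarrow\frac{c\,V(x)}{\sigma^2(x)}.$$

Since $c$ is arbitrary, the largest local deficiency tends to infinity at every such point.

## 5 Some nonsmooth examples

We begin with two broad classes of densities.

**Corollary 2** *Assume (4), and suppose that $F$ has a density $f$.*

(i) *If $f$ is square integrable, then $D_n\to\infty$.*

(ii) *If $f$ has bounded variation on $[0,1]$, then*

$$m^{3/2}\beta_m^2\longrightarrow C_4=\frac{2-\sqrt2}{3\sqrt\pi}\sum_{0<y<1}\varphi^3(y)\,[f(y+)-f(y-)]^2.$$

*If also $C_4>0$, then*

$$D_n\sim\frac{2C_2}{3C_1}\left[\frac{C_2\,n}{3C_4}\right]^{1/2},$$

*and this is attained asymptotically by $m\sim3C_4n/C_2$.*

For instance, the uniform distribution on $(0,1/2)$ has $C_1=1/12$, $C_2=\sqrt\pi/8$ and $C_4=(2-\sqrt2)/(6\sqrt\pi)$. Asymptotically, the best order is about $0.746\,n$, and it saves about $2.05\sqrt n$ observations.

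Next consider the Beta$(a,b)$ distribution with $a\le b$. For $x\le4h^2$, the second difference defining $\omega$ is $O(h^{2a})$. For $4h^2\le x\le1/2$, it equals $h^2\varphi^2(x)F''(\zeta)$ for some $\zeta\in[x/2,3x/2]$. It is therefore $O(h^2x^{a-1})$, and has exactly this order near zero if $a\ne1$. The other endpoint is treated in the same way. Squaring and integrating gives the first three rows of Table 1, whose last column follows from Theorem 4.

For a density proportional to $|x-1/2|^{a-1}$ with $0<a<1$, the second difference is $O(h^a)$ when $|x-1/2|\le h$. Elsewhere, when its arguments lie in $[0,1]$, it has exact order $h^2\varphi^2(x)|x-1/2|^{a-2}$. This gives the last row.

**Table 1** Exact orders of the modulus and of the largest deficiency

| Distribution | $\Omega(t)$ | $D_n$ |
|---|---|---|
| Beta$(a,b)$, $a>1/2$, not uniform | $t^2$ | $n^{2/3}$ |
| Beta$(a,b)$, $a=1/2$ | $t^2[\log(1/t)]^{1/2}$ | $n^{2/3}(\log n)^{-1/3}$ |
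| Beta$(a,b)$, $a<1/2$ | $t^{1+2a}$ | $n^{4a/(4a+1)}$ |
| Interior pole, $0<a<1$ | $t^{a+1/2}$ | $n^{1-1/(2a)}$ |

The location of a pole matters greatly. For $a<1/2$, a pole at an endpoint leaves a deficiency that grows as a power of $n$. The same pole in the interior makes $D_n$ tend to zero.

## 6 Comparison with kernel estimators

The simulations of Leblanc (2012) favoured $\hat F_{m,n}$ over a Gaussian kernel estimator. Theorem 4 yields a related theoretical statement. Let $K$ be the distribution function of a symmetric probability density with finite variance, and put

$$\hat K_{h,n}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

Let $D_n^K$ be the supremum over $h>0$ of the corresponding deficiency. Here we integrate the squared error over the whole line, as in Chacón et al. (2014). This does not change the MISE of $F_n$ or of $\hat F_{m,n}$, extended as distribution functions.

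**Corollary 3** *If (4) holds and $F$ is continuous, there is $c=c(F,K)>0$ such that $D_n^K\le c^{-1}D_{\lfloor cn\rfloor}$ for all large $n$.*

So whenever $D_n$ has the order of a power of $n$, no such kernel estimator achieves a larger order. The proof also shows that $D_n^K=O(n^{1/2})$ if $\liminf_{x\downarrow0}F(x)/x>0$, even when $D_n\asymp n^{2/3}$. This is the boundary effect that motivates the corrected kernels of Tenreiro (2013). Corollary 3 does not cover those kernels or kernels of higher order.

## 7 Conclusion

Apart from the two trivial cases excluded by (4), continuity of $F$ decides whether Bernstein smoothing can help at every sample size. The modulus $\Omega$ governs the size of the gain, and $\mathcal W$ is exactly the class on which it is of order $n^{2/3}$. The best order depends on $F$, and we have not studied its selection from the data. The quantity $D_n$ provides a benchmark for such selection rules.

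## Appendix

Below, $C$ and $c$ are positive constants that may change from line to line. They are absolute in the lemmas and in the proof of Theorem 1. We write $S$ for a binomial$(m,x)$ variable and $Z$ for a standard normal variable. For a function $u$ on the grid $\{k/m:0\le k\le m\}$, put

$$|u|_m^2=\frac1{m+1}\sum_{k=0}^mu(k/m)^2.$$

Jensen's inequality gives $\|B_mu\|\le|u|_m$.

We use Theorem 2.1.1 of Ditzian and Totik (1987): there is an absolute $t_0\in(0,1)$ such that

$$c\,\omega(t)\le\inf_{g\in\mathcal W}\big\{\|F-g\|+t^2\|\varphi^2g''\|\big\}\le C\omega(t),\qquad0<t\le t_0.\tag{5}$$

Part (ii) of the first lemma is due, up to the constant, to Ivanov (1984).

**Lemma 1** *Let $g\in\mathcal W$. Then*

(i) *$\|g'\|\le|g(1)-g(0)|+4\|\varphi^2g''\|$ and $\|g'\|\le C(\|g\|+\|\varphi^2g''\|)$;*

(ii) *$\|B_mg-g\|\le m^{-1}\|\varphi^2g''\|$.*

*Proof* For $x\le1/2$,

$$|g'(x)-g'(1/2)|\le2\int_x^{1/2}|\varphi^2(y)g''(y)|\,y^{-1}\mathrm dy.$$

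Hardy's inequality and symmetry give $\|g'-g'(1/2)\|\le4\|\varphi^2g''\|$. The first bound in (i) follows because the best constant approximation to $g'$ is $g(1)-g(0)$. Also, $g$ is uniformly within $4\|\varphi^2g''\|$ of its tangent at $1/2$, whose norm is at least $|g'(1/2)|/\sqrt{12}$. This gives the second bound.

For (ii), let $\Gamma(x,y)=\min(x,y)-xy$, so that $0\le\Gamma(x,y)\le\varphi^2(y)$. Then

$$g(x)=(1-x)g(0)+xg(1)-\int_0^1\Gamma(x,y)g''(y)\,\mathrm dy,\tag{6}$$

since both sides are continuous and have the same endpoint values and second derivative. Hence $B_mg(x)-g(x)=\int_0^1H_m(x,y)g''(y)\,\mathrm dy$, where

$$H_m(x,y)=\mathbb E(S/m-y)_+-(x-y)_+\ge0.\tag{7}$$

Apply this to $x\log x+(1-x)\log(1-x)$, and bound the resulting Kullback–Leibler divergence by the chi-square divergence. We obtain

$$\int_0^1\frac{H_m(x,y)}{\varphi^2(y)}\,\mathrm dy\le\frac{\mathbb E(S/m-x)^2}{\varphi^2(x)}=\frac1m.$$

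If $\theta$ is the fractional part of $my$, direct summation gives

$$\int_0^1H_m(x,y)\,\mathrm dx=\frac{\varphi^2(y)+\theta(1-\theta)/m}{2(m+1)}\le\frac{\varphi^2(y)}m.$$

Here $\theta(1-\theta)\le m\varphi^2(y)$, because an integer-valued variable with mean $my$ has variance at least $\theta(1-\theta)$. Schur's test for the kernel $H_m(x,y)/\varphi^2(y)$ proves (ii). □

Monotonicity enters through part (ii) of the next lemma. The free parameter $\eta$ will let us absorb the derivative term.

**Lemma 2** *Let $g$ be absolutely continuous with $g'\in L^2[0,1]$. Then*

(i) *$|g|_m\le\|g\|+\|g'\|/(m+1)$;*

(ii) *for every distribution function $F$ on $(0,1)$ and $0<\eta\le1/2$,*

$$|F-g|_m\le\eta^{-1/2}\|F-g\|+\eta^{1/2}m^{-1}\|g'\|+m^{-1/2}\big(|g(0)|+|1-g(1)|\big).$$

*Proof* The point $k/m$ lies in $I_k=[k/(m+1),(k+1)/(m+1)]$. The step function equal to $g(k/m)$ on $I_k$ has norm $|g|_m$, and differs from $g$ there by at most $\int_{I_k}|g'|$. The Cauchy–Schwarz inequality gives (i).

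For (ii), fix $x=k/m$ with $0<k<m$, and put $\delta=\eta/m$ and $A_k=[x-\delta,x+\delta]$. If $F(x)\ge g(x)$, monotonicity gives

$$|F(x)-g(x)|\le|F(y)-g(y)|+\int_{A_k}|g'|\qquad\text{for }y\in[x,x+\delta].$$

If $F(x)<g(x)$, the same holds for $y\in[x-\delta,x]$. Averaging over $y$ yields

$$|F(x)-g(x)|\le\delta^{-1/2}\|F-g\|_{L^2(A_k)}+\delta^{1/2}\|g'\|_{L^2(A_k)}.$$

The intervals $A_k$ do not overlap. Minkowski's inequality, with the two endpoints added, proves (ii). □

**Lemma 3** *If $g$ is a polynomial of degree at most $N$ and $(2N+6)^2\le m/10$, then $\|\varphi^2g''\|\le4m\|B_mg-g\|$.*

*Proof* Let $p$ be a polynomial of degree $d$, and let $a\ge0$. The Jacobi operator $p\mapsto-\varphi^{-2a}(\varphi^{2a+2}p')'$ has eigenvalues $j(j+2a+1)$. Therefore

$$\|\varphi^{a+1}p'\|\le(d+a+\tfrac12)\|\varphi^ap\|.\tag{8}$$

Integration by parts gives

$$(a+1)\|\varphi^ap\|^2=(4a+6)\|\varphi^{a+1}p\|^2-2\int_0^1(1-2x)\varphi^{2a+2}pp'\,\mathrm dx.$$

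By $\varphi\le1/2$ and (8) with $a+1$ in place of $a$, the right side is at most $(2d+4a+6)\|\varphi^ap\|\,\|\varphi^{a+1}p\|$. Hence $\|\varphi^ap\|\le(2d+6)\|\varphi^{a+1}p\|$. With $M=2N+6$, repeated use of this bound and then of (8) yields

$$\|\varphi^{2i}g^{(r)}\|\le M^{r-2i}\|\varphi^rg^{(r)}\|\le M^{2(r-i-1)}\|\varphi^2g''\|,\qquad1\le i\le r/2.$$

The moment generating function of $S-mx$ is $(1+\sum_{j\ge2}c_jz^j/j!)^m$, where $|c_j|\le\varphi^2(x)$. Expanding the $m$th power and using $\sum_{j\ge2}1/j!<1$, we find

$$\frac{|\mathbb E(S/m-x)^r|}{r!}\le\sum_{1\le i\le r/2}m^{i-r}\varphi^{2i}(x),\qquad r\ge2.$$

Now apply Taylor's formula and group the terms with $r\ge3$ according to $l=r-i-1\ge1$. There are at most $l+1$ terms for each $l$, so

$$\big\|m(B_mg-g)-\tfrac12\varphi^2g''\big\|\le\|\varphi^2g''\|\sum_{l\ge1}(l+1)10^{-l}\le\tfrac14\|\varphi^2g''\|.$$

The lemma follows. □

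The next lemma is contained in Theorem 3.2 of Kolomoitsev (2026). To keep the paper self-contained, we include a Hilbert space proof of the case we need.

**Lemma 4** *There is an absolute $m_0$ such that, for $m\ge m_0$ and every function $u$ on the grid,*

$$\|\varphi^2(B_mu)''\|\le Cm\,|B_mu-u|_m.$$

*Proof* Regard $B_m$ as a map from the grid space to $L^2[0,1]$. Its adjoint is $B_m^*h(k/m)=(m+1)\int_0^1P_{k,m}h$, and $B_mB_m^*$ is the Durrmeyer operator. By Derriennic (1981), the orthonormal Legendre polynomials $L_0,\ldots,L_m$ on $[0,1]$ are eigenfunctions of this operator, with eigenvalues

$$\lambda_j=\prod_{i=1}^j\frac{m+1-i}{m+1+i}\le e^{-j(j+1)/(m+1)}.$$

Thus the $Q_j=\lambda_j^{-1/2}B_m^*L_j$ form an orthonormal basis of the grid space, and $B_mQ_j=\lambda_j^{1/2}L_j$. The beta integral shows that $Q_j$ is a polynomial of degree at most $j$. Hence $Q_0,\ldots,Q_j$ span all such polynomials on the grid. If $Tu$ denotes the restriction of $B_mu$ to the grid, it follows that

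$$TQ_j\in\mathrm{span}(Q_0,\ldots,Q_j).\tag{9}$$

Put $\gamma_j=\lambda_j\|L_j'\|^2/(m+1)^2$. Since $\|L_j'\|^2=2j(j+1)(2j+1)$, we have $\sum_j\gamma_j\le C$ and $\max_j\gamma_j\le Cm^{-1/2}$. For $w\in\mathrm{span}(Q_j:j\in J)$, Lemma 2(i) and the Cauchy–Schwarz inequality give

$$|Tw|_m\le\Big[\max_{j\in J}\lambda_j^{1/2}+\Big(\sum_{j\in J}\gamma_j\Big)^{1/2}\Big]|w|_m.\tag{10}$$

In particular, $T$ has norm at most $C$.

Let $N=\lfloor\sqrt m/8\rfloor$, and define $\delta$ by $1-2\delta=e^{-1/256}$. Then $\lambda_j^{1/2}\le1-2\delta$ for $j>N$. For large $m$, every $\gamma_j$ is at most $\delta^2/2$. Divide $\{N+1,\ldots,m\}$ into consecutive blocks $J_1,\ldots,J_R$, closing a block as soon as its sum of $\gamma_j$ reaches $\delta^2/2$. Every block sum is at most $\delta^2$, and $R\le C$.

Write $u=u_0+u_1+\cdots+u_R$ accordingly, with $u_0\in\mathrm{span}(Q_0,\ldots,Q_N)$, and put $\rho=|Tu-u|_m$. Projecting $Tu-u$ on the $r$th block and using (9) and (10), we get

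$$\delta|u_r|_m\le\rho+C\sum_{l>r}|u_l|_m,\qquad1\le r\le R.$$

Downward induction shows that $w=u-u_0$ satisfies $|w|_m\le C\rho$.

The polynomial $g=B_mu_0$ has degree at most $N$, and

$$\|B_mg-g\|\le|Tu_0-u_0|_m\le\rho+|Tw-w|_m\le C\rho.$$

For large $m$, Lemma 3 therefore gives $\|\varphi^2g''\|\le Cm\rho$. Finally, the functions $\varphi^2L_j''$ are orthogonal, with squared norms $(j-1)j(j+1)(j+2)$. So

$$\|\varphi^2(B_mw)''\|\le\max_j\,j(j+1)\lambda_j^{1/2}\,|w|_m\le Cm\rho.$$

Adding the last two bounds completes the proof. □

**Lemma 5** *Let $\psi$ be the characteristic function of $F$, and put*

$$\mathcal I(t)=\int_{\mathbb R}\min(1,t^4\xi^4)\,|\psi(\xi)|^2\xi^{-2}\,\mathrm d\xi.$$

*Then $\Omega^2(t)+tF^2(t)\le C\,\mathcal I(t)$ for $0<t\le t_0$.*

*Proof* Let $g(x)=\mathbb EF(x+tZ)$ for $x\in\mathbb R$. Plancherel's theorem gives

$$\int_{\mathbb R}(F-g)^2+t^4\int_{\mathbb R}(g'')^2\le C\,\mathcal I(t).$$

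By (5), $\omega^2(t)\le C\mathcal I(t)$. On $[-t,0]$ we have $F=0$ and $g\ge\mathbb P(Z\ge2)F(t)$, so $tF^2(t)\le C\mathcal I(t)$. Similarly, $t[1-F(1-t)]^2\le C\mathcal I(t)$. These two bounds control the middle term of $\Omega$. Lastly, $|\psi|\ge\cos1$ on $[-1,1]$, so $t^4\le C\mathcal I(t)$. □

*Proof of Theorem 1* Put $t=m^{-1/2}$. Both $\Omega(t)$ and $\beta_m+m^{-1}$ lie in $[m^{-1},5]$, so we may assume that $m$ exceeds any given absolute constant.

For the upper bound, use (5) to choose $g\in\mathcal W$ with

$$\|F-g\|+t^2\|\varphi^2g''\|\le C\Omega(t).$$

Then $\|g\|\le C$, and Lemma 1(i) gives $t^2\|g'\|\le C\Omega(t)$. Averaging $|g(0)|\le|g(y)|+\int_0^{t^2}|g'|$ over $y\in[0,t^2]$ yields

$$t|g(0)|\le tF(t^2)+\|F-g\|+t^2\|g'\|\le C\Omega(t).$$

In the same way, $t|1-g(1)|\le C\Omega(t)$. Lemma 2(ii) with $\eta=1/2$ and Lemma 1(ii) now give

$$\beta_m\le|F-g|_m+\|B_mg-g\|+\|g-F\|\le C\Omega(t).$$

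For the lower bound, put $G=B_mF$ and $A=t^2\|\varphi^2G''\|$. Since $G(0)=0$ and $G(1)=1$, Lemma 1(i) gives $t^2\|G'\|\le t^2+4A$. By Lemmas 4 and 2(ii),

$$A\le C|F-G|_m\le C\eta^{-1/2}\beta_m+C\eta^{1/2}(t^2+4A).$$

Choose $\eta$ so small that $4C\eta^{1/2}\le1/2$. It follows that

$$t^2\|\varphi^2G''\|+t^2\|G'\|\le C(\beta_m+t^2).\tag{11}$$

Taking $g=G$ in (5) gives $\omega(t)\le C(\beta_m+t^2)$. By monotonicity,

$$tF(t^2)\le t^{-1}\int_{t^2}^{2t^2}F\le\beta_m+t\sup_{[0,2t^2]}|G|\le\beta_m+\sqrt2\,t^2\|G'\|.$$

The same bound holds for $t[1-F(1-t^2)]$, and (11) completes the proof. □

*Proof of Corollary 1* Let $F\in\mathcal W$ and $\varepsilon>0$. Choose a polynomial $p$ with $\|\varphi^2(F''-p'')\|<\varepsilon$. Lemma 1(ii) gives $m\|B_m(F-p)-(F-p)\|\le\varepsilon$, and Voronovskaya's formula gives $m(B_mp-p)\to\varphi^2p''/2$ uniformly. Hence $m(B_mF-F)\to\varphi^2F''/2$ in $L^2$.

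Conversely, suppose that $m\beta_m$ is bounded along a subsequence. By (11), $\varphi^2(B_mF)''$ converges weakly to some $h\in L^2$ along a further subsequence. By (6), $B_mF(x)$ then converges to

$$g(x)=x-\int_0^1\Gamma(x,y)\varphi^{-2}(y)h(y)\,\mathrm dy,$$

and $g\in\mathcal W$. As $\beta_m\to0$ along this subsequence, $F=g$ almost everywhere. Right continuity and $g(1)=1$ give $F=g$ on $[0,1]$. Thus $m\beta_m\to\infty$ when $F\notin\mathcal W$.

If $C_3=0$, then $F$ is affine, hence uniform. If $\beta_m=0$, then $F=B_mF$ is a polynomial of some degree $r\le m$. The operator $B_m$ multiplies its leading coefficient by $\prod_{i<r}(1-i/m)$, so $r\le1$ and $F$ is again uniform. For any other $F$ we conclude that $\inf_mm\beta_m>0$, and Theorem 1 gives the last assertion. □

*Proof of Theorem 2* The function $U_j=\sum_{k\ge j}P_{k,m}$ is the Beta$(j,m+1-j)$ distribution function, and

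$$\hat F_{m,n}=\frac1n\sum_{i=1}^nU_{\lceil mX_i\rceil}.$$

Let $X$ have distribution function $F$. Given $X$, draw $Y$ and $\tilde Y$ independently from $U_{\lceil mX\rceil}$. Let $(X',Y')$ be an independent copy of $(X,Y)$. The distribution function of $Y$ is $B_mF$.

We use the classical fact that the expected distance between independent variables with distribution functions $G_1,G_2$ is $\int[G_1(1-G_2)+G_2(1-G_1)]$. It gives $2C_1=\mathbb E|X-X'|$ and

$$2n\int_0^1\mathrm{Var}[\hat F_{m,n}(x)]\,\mathrm dx=\mathbb E|Y-Y'|-\mathbb E|Y-\tilde Y|.\tag{12}$$

Define

$$a_m=\sqrt m\,\mathbb E|Y-\tilde Y|,\qquad a_m'=\sqrt m\,\mathbb E\big(|Y-Y'|-|X-X'|\big),$$

$$a_m''=\sqrt m\,\mathbb E\big(|Y-X'|-|X-X'|\big).$$

Then (2) holds with $v_m=(a_m-a_m')/2$, and the same fact gives $\sqrt m\,\beta_m^2=a_m''-a_m'/2$.

Given $X=x$, the formulas for beta moments show that

$$|\mathbb E(Y-x)|\le m^{-1},\qquad\mathbb E(Y-x)^2\le m^{-1}.\tag{13}$$

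So the three scaled expectations above, conditioned on $(X,X')$, are bounded by 2 in absolute value. In particular, $|v_m|\le2$.

The central limit theorem for uniform order statistics gives $\sqrt m(Y-x)\to\varphi(x)Z$ in distribution. By (13), first absolute moments converge as well. Dominated convergence yields $a_m\to2\pi^{-1/2}\mathbb E\varphi(X)$.

Given $X=X'=x$, the conditional versions of $a_m'$ and $a_m''$ likewise tend to $2\pi^{-1/2}\varphi(x)$ and $(2/\pi)^{1/2}\varphi(x)$. Given distinct values of $X$ and $X'$, both tend to zero. This follows from (13) and the inequality

$$0\le|y+z|-|y|-z\,\mathrm{sgn}(y)\le2z^2/|y|,\qquad y\ne0.$$

Another application of dominated convergence gives $v_m\to C_2$ and (3). □

*Proof of Theorem 3* By (2),

$$d_{m,n}=\frac{n\Delta_{m,n}}{C_1-\Delta_{m,n}},\qquad\Delta_{m,n}=m^{-1/2}v_m-n\beta_m^2<C_1.\tag{14}$$

Thus $d_{m,n}=o(n)$ if and only if $\Delta_{m,n}\to0$, that is, $n\beta_m^2\to0$. Similarly, the asymptotic relation in (ii) holds if and only if $m^{1/2}\Delta_{m,n}\to C_2$, that is, $nm^{1/2}\beta_m^2\to0$. Corollary 1 turns these statements into (i) and (ii).

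In case (iii), Corollary 1 gives $n^{1/3}\Delta_{m,n}\to c^{-1/2}C_2-c^{-2}C_3$. This proves the claim when $C_3<\infty$. When $C_3=\infty$, eventually $\Delta_{m,n}<0$, and

$$n^{-2/3}d_{m,n}\le-\tfrac12n^{1/3}\min\big(1,|\Delta_{m,n}|/C_1\big)\longrightarrow-\infty.\qquad\square$$

*Proof of Theorem 4* If $F$ is continuous, Theorem 2 gives $m^{1/2}\Delta_{m,n}\to C_2>0$ for each fixed $n$. If $F$ has an atom, (3) and Corollary 1 give $\inf_mm^{1/2}\beta_m^2>0$, whereas $v_m\le2$. This proves (i).

Put $\Delta_n=\sup_m\Delta_{m,n}$. Letting $m\to\infty$ shows that $\Delta_n\ge0$. For each fixed $m$ we have $\Delta_{m,n}\to-\infty$, so any fixed finite set of orders can be ignored for large $n$. Since $\Delta_{m,n}\le2m^{-1/2}$, it follows that $\Delta_n\to0$. By (14),

$$D_n=[1+o(1)]\,n\Delta_n/C_1.\tag{15}$$

If $\Delta_{m,n}>0$, then $n\beta_m^2\le2t$, where $t=m^{-1/2}$. Corollary 1 gives $cn\,\Omega^2(t)\le t$, and so $\Delta_n\le2\tau(cn)$.

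For the reverse bound, fix $A>0$ and choose $t\ge\tau(An)/2$ with $An\,\Omega^2(t)\le t$. Then $t\le(An)^{-1/3}$. The order $m=\lceil t^{-2}\rceil$ satisfies $t/2\le m^{-1/2}\le t$, and $v_m\ge C_2/2$ for large $n$. By Theorem 1,

$$\Delta_{m,n}\ge C_2t/4-Cn\,\Omega^2(t)\ge(C_2/4-C/A)\,t.$$

Taking $A$ large and using (15) proves (ii).

For (iii), put $q=1/(2s-1)$. By (ii) and the monotonicity of $\tau$, we have $D_n\asymp n^{1-q}$ if and only if $\tau(y)\asymp y^{-q}$ as $y\to\infty$. The latter clearly holds if $\Omega(t)\asymp t^s$.

Conversely, suppose that $ay^{-q}\le\tau(y)\le Ay^{-q}$ for large $y$, and let $t$ be small. First choose $y$ with $Ay^{-q}=t/2$. Then $t>\tau(y)$, so $\Omega^2(t)>t/y\ge ct^{2s}$. Next choose $y$ with $ay^{-q}=2t$. There is then $t'\in[t,2At/a]$ with $y\Omega^2(t')\le t'$, so $\Omega^2(t)\le t'/y\le Ct^{2s}$. This proves (iii).

For (iv), suppose more generally that $\beta_m^2\sim Am^{-s}$, with $0<A<\infty$ and $s>1/2$. Given $\varepsilon\in(0,1)$, for all large $m$ the quantity $\Delta_{m,n}$ lies between the two values

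$$(1\mp\varepsilon)C_2t-(1\pm\varepsilon)Ant^{2s},\qquad t=m^{-1/2}.$$

The function $C_2t-Ant^{2s}$ is largest at $t_n=[C_2/(2sAn)]^{1/(2s-1)}$, which tends to zero. Letting $\varepsilon\to0$ and using (15), we obtain

$$D_n\sim\Big(1-\frac1{2s}\Big)\frac{C_2}{C_1}\,nt_n,\tag{16}$$

and any $m\sim t_n^{-2}$ attains this asymptotically. Taking $s=2$ and $A=C_3$ proves (iv) when $C_3<\infty$.

If $C_3=\infty$, then for every $A$ we have $\beta_m^2\ge Am^{-2}$ for large $m$. The upper bound in the preceding argument holds for every $A$, so $D_n=o(n^{2/3})$. □

*Proof of Proposition 1* Let $S'$ be an independent copy of $S$. Then

$$n\,\mathrm{Var}[\hat F_{m,n}(x)]=\mathbb EF\big(\min(S,S')/m\big)-[\mathbb EF(S/m)]^2.$$

Write $F(y)=F(x)+[f(x)+r(y)](y-x)$, where $r$ is bounded and $r(y)\to r(x)=0$ as $y\to x$. By the Cauchy–Schwarz inequality, the term involving $r$ contributes $o(m^{-1/2})$ to both expectations. In particular, the bias is $o(m^{-1/2})$.

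Since $\mathbb E\min(S,S')=mx-\mathbb E|S-S'|/2$ and $\mathbb E|S-S'|\sim2\varphi(x)(m/\pi)^{1/2}$, we get

$$n\,\mathbb E[\hat F_{m,n}(x)-F(x)]^2=\sigma^2(x)-m^{-1/2}[V(x)+o(1)]+o(n/m).$$

The assumption $f(x)>0$ implies $\sigma^2(x)>0$. Substituting $m\sim(n/c)^2$ gives the result. □

*Proof of Corollary 2* If $f\in L^2$, then $|\psi|^2$ is integrable, and dominated convergence gives $\mathcal I(t)=o(t^2)$. Lemma 5 yields $\Omega(t)=o(t)$. Hence $y\tau(y)\to\infty$, and Theorem 4(ii) proves (i).

For (ii), let $\nu$ be the finite signed measure $\mathrm df$ on $(0,1)$. Then $F(x)=f(0+)x+\int(x-y)_+\nu(\mathrm dy)$, so that $B_mF-F=\int H_m(\cdot,y)\nu(\mathrm dy)$. Put

$$h_{m,y}(z)=m^{1/2}H_m(y+zm^{-1/2},y),$$

with value zero when the first argument leaves $[0,1]$. From (7),

$$H_m(x,y)\le\mathbb E\big(|S/m-x|-|x-y|\big)_+,$$

and hence $0\le h_{m,y}(z)\le\min(1,|z|^{-1})$. The central limit theorem and uniform integrability give $h_{m,y}(z)\to\mathbb E(\varphi(y)Z-|z|)_+$.

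Consequently, the quantities

$$m^{3/2}\int_0^1H_m(x,y)H_m(x,y')\,\mathrm dx=\int_{\mathbb R}h_{m,y}(z)\,h_{m,y'}\big(z+m^{1/2}(y-y')\big)\,\mathrm dz$$

are uniformly bounded and converge to $\kappa\varphi^3(y)\mathbb I(y=y')$. Here, by Plancherel's theorem,

$$\kappa=\int_{\mathbb R}\big[\mathbb E(Z-|z|)_+\big]^2\mathrm dz=\frac1{2\pi}\int_{\mathbb R}\frac{(1-e^{-\xi^2/2})^2}{\xi^4}\,\mathrm d\xi=\frac{2-\sqrt2}{3\sqrt\pi}.$$

Integrating with respect to $\nu\otimes\nu$ gives $m^{3/2}\beta_m^2\to C_4$. The remaining claims follow from (16) with $s=3/2$. □

*Proof of Corollary 3* The characteristic function $\chi$ of $K$ satisfies $1-\chi(y)\ge c\min(1,y^2)$. The integrated squared bias of $\hat K_{h,n}$ is therefore

$$\frac1{2\pi}\int_{\mathbb R}[1-\chi(h\xi)]^2|\psi(\xi)|^2\xi^{-2}\,\mathrm d\xi\ge c\,\mathcal I(h).$$

The analogue of (12) holds on the line, with $(Y-X)/h$ drawn from $K$. Jensen's inequality gives $\mathbb E|Y-Y'|\ge\mathbb E|X-X'|$, while $\mathbb E|Y-\tilde Y|\le Ch$. Thus

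$$C_1-n\,\mathrm{MISE}[\hat K_{h,n}]\le\min(C_1,Ch)-cn\,\mathcal I(h).$$

The function $\mathcal I$ is positive and nondecreasing. For large $n$, the right side can therefore be positive only if $h\le t_0$. Lemma 5 then forces

$$n\big[\Omega^2(h)+hF^2(h)\big]\le Ch.\tag{17}$$

Hence $h\le\tau(cn)$ and, as in (15), $D_n^K\le Cn\,\tau(cn)$. Apply the lower bound of Theorem 4(ii) at the sample size $\lfloor c'n\rfloor$, with $c'$ small, to obtain the corollary.

If $F(h)\ge ch$ near zero, (17) also gives $h\le Cn^{-1/2}$, and so $D_n^K=O(n^{1/2})$. □
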